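# Sun Bin's Strategy for Hands of Every Size

Claude

*Autonomous unpublished manuscript*

**Introduction**

In an old Chinese story, the general Tian Ji faces the King of Qi in three horse races. On the advice of Sun Bin, he spends his slowest horse against the King's fastest, and his other two horses then win against lower-ranked opponents. How many races should be given away when the stables are larger, and which ones?

The question becomes precise as a card game. A deck of $2N$ cards with distinct values is dealt at random into two hands of $N$ cards. We see no face values, but we know the ranking within each hand. We pair our cards with the opponent's, and the higher card of each pair takes a trick. We want to maximize the expected number of tricks we take.

Howard Stern posed this problem in 1980. He conjectured that one should "throw" one's $k$ lowest cards against the opponent's $k$ highest, in reverse order, and play the rest in order. Mackenzie [M] proved the conjecture for $N>10^7$ and expressed $k$ through Pascal's triangle. Stern checked the cases $N\le 60$ by computer. The remaining values of $N$ were left as a conjecture in [M] (see also [O]), and I know of no later progress on it. Related papers treat horses in known speed classes [S], or algorithms for a given table of winning probabilities [AGY, AGLP].

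This paper proves the conjecture for every $N$, as one case of a theorem about hands of arbitrary sizes. A deck of $M+N$ cards is dealt uniformly at random, $M$ cards to us and $N$ to the opponent, and $m\le\min(M,N)$ tricks are played. A *strategy* is a choice, by rank, of $m$ disjoint pairs, each with one card from either hand. Thus we also choose which cards of both hands sit out. The original game is $M=N=m$.

For $1\le s\le m$, let $\sigma_s$ be the following strategy.

- Play our $s$ highest cards against the opponent's $s$ lowest, in order.
- For $s<i\le m$, play our $i$-th highest card against the opponent's $i$-th lowest. These $m-s$ tricks are *thrown*.

Finally, put
$$U_n=\sum_{t=0}^{n-1}\binom{M+N}{t},\qquad V_n=\sum_{t=0}^{n-1}\binom Mt\binom Nt .$$

**Main Theorem.** Let $1\le m\le \min(M,N)$, and let $s$ be the largest $n\in\{1,\dots,m\}$ with $U_n\le V_n$. Then $\sigma_s$ maximizes the expected number of tricks won. It is the only optimal strategy unless $s\ge2$ and $U_s=V_s$, in which case $\sigma_{s-1}$ is the only other one. Under optimal play the expected number of tricks lost is
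$$\binom{M+N}{N}^{-1}\sum_{n=1}^m\min(U_n,V_n).$$

**Comments on the Main Theorem:**

(1) In the original game it follows that, for every $N$, an optimal number of tricks to throw is
$$k^*(N)=\max\left\{0\le k<N:\ \sum_{t=0}^{k-1}\binom Nt^2+\sum_{t=0}^{N-k}\binom{2N}{t}\ge\binom{2N}{N}\right\}.$$
The formula in [M] keeps only the last term of the first sum. That is a slip in the proof of its Theorem 4.1, since the matrix entry needed there is the whole sum [M, Lemma 1.2]. I know no $N$ for which it changes the answer.

(2) Suppose $m=N\le M$ and $N\to\infty$. If $N/M\to\theta\in(0,1)$, the number of thrown tricks is eventually $\lfloor \ln(1-\theta)/\ln\theta\rfloor$, provided that this quotient is not an integer. If $M=N$, then
$$k^*(N)^2=\frac N2\bigl(\ln N-\ln\ln N-\ln2+o(1)\bigr).$$
This refines the estimate $k^*(N)\sim\sqrt{N\ln N/2}$ of [M] and accounts for the slow convergence noticed there.

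(3) The argument in [M] rests on two symmetries of the payoff matrix, and both are lost when $M\ne N$. The proof below takes a different route and needs no computer search.

**Example:** Take $M=7$ and $N=m=5$.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $U_n$ | 1 | 13 | 79 | 299 | 794 |
| $V_n$ | 1 | 36 | 246 | 596 | 771 |

Here $s=4$. We set aside our two lowest cards, throw the third against the opponent's best, and play the other four in order. We lose $1163/792$ tricks on average. With $M=8$ we would have $U_5=1093<1231=V_5$, and should throw nothing.

Section I splits the problem into separate maximization problems, one for each trick that might be thrown. Section II shows that a nonempty solution of any of them is a triangle. Section III shows that the triangle is as large as possible. Section IV deduces the Main Theorem and Comments (1) and (2).

## I. Basic Results and the Layer Lemma

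Write $T=M+N$, and number the cards of each hand from the lowest up. Let $p_{ij}$ count the deals in which our card $i$ beats the opponent's card $j$. We must maximize the sum $F$ of the $p_{ij}$ over the chosen pairs.

For $0\le x\le M$ and $1\le y\le N$, the number of deals with exactly $x$ of our cards below the opponent's card $y$ is
$$D(x,y)=\binom{x+y-1}{x}\binom{T-x-y}{M-x}>0 .$$
Hence $p_{ij}=\sum_{x<i}D(x,j)$. For $1\le x<M$ and $1\le y<N$, give the *cell* in row $x$ and column $y$ the *weight*
$$K(x,y)=D(x,y)-D(x,y+1)=p_{x+1,y}+p_{x,y+1}-p_{xy}-p_{x+1,y+1}.$$
The weight $K(I)$ of a set $I$ of cells is the sum of their weights. In particular, the cells $(x,y),\dots,(x,j-1)$ have total weight $D(x,y)-D(x,j)$. Superscripts will indicate the hand sizes when necessary.

**Lemma 1.1.**

(a) $K(x,y)$ has the sign of $yM-xN$.

(b) (Reflection.) $K^{M,N}(x,y)=K^{N,M}(N-y,M-x)$.

(c) If $x,y\ge2$, then $K^{M,N}(x,y)=K^{M-1,N}(x-1,y)+K^{M,N-1}(x,y-1)$.

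For $M=N$, parts (a) and (b) are due to Stern [M, Lemmas 1.8 and 1.4].

**Proof.** Part (a) follows from
$$\frac{D(x,y+1)}{D(x,y)}=\frac{1+x/y}{1+(M-x)/(N-y)}.\tag{1.1}$$
Reversing the order of the deck and exchanging the players gives $p^{M,N}_{ij}=p^{N,M}_{N+1-j,M+1-i}$, which proves (b). Sorting the deals by the owner of the lowest card gives $p^{M,N}_{ij}=p^{M-1,N}_{i-1,j}+p^{M,N-1}_{i,j-1}$ for $i,j\ge2$, which proves (c). □

The number $p_{ij}$ increases strictly with $i$ and, by reflection, decreases strictly with $j$. So an optimal strategy uses our $m$ highest cards and the opponent's $m$ lowest. From now on a strategy is a bijection $\pi:\{e+1,\dots,M\}\to\{1,\dots,m\}$, where $e=M-m$.

For $2\le n\le\min(M,N)$, put $a=M-n$ and $b=N-n$, and define the *layer*
$$\Delta_n=\Delta(a,b,n)=\{(x,y):\ x\ge a+1,\ \ y\le n-1,\ \ x-y\le a\}.$$
A subset $I$ of the layer is an *ideal* if, together with any cell $(x,y)$, it contains every cell $(\tilde x,\tilde y)$ of the layer with $\tilde x\ge x$ and $\tilde y\le y$. The empty set is allowed. An ideal is *optimal* if it has maximum weight among the ideals of its layer. Reflection carries $\Delta(a,b,n)$ to $\Delta(b,a,n)$ and preserves ideals and weights.

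**Lemma 1.2. (The Layer Lemma.)** Each strategy $\pi$ has associated ideals $I_n\subseteq\Delta_n$, for $2\le n\le m$, which determine $\pi$ and satisfy
$$F(\pi)=F(\sigma_m)+\sum_{n=2}^m K(I_n).$$
For $\pi=\sigma_s$, the ideal $I_n$ is empty when $n\le s$ and is all of $\Delta_n$ when $n>s$.

**Proof.** We begin with a summation by parts that is standard in the theory of Monge matrices (see [BKR]). For $e<x<M$ and $1\le y<m$, let
$$H_\pi(x,y)=\#\{i\le x:\ \pi(i)>y\}.$$
These counts determine $\pi$. Telescoping gives
$$p_{ij}=p_{Mj}+p_{i1}-p_{M1}+\sum_{x\ge i,\ y<j}K(x,y),$$
so $F(\pi)-\sum_{x,y}K(x,y)H_\pi(x,y)$ does not depend on $\pi$. Also
$$H_{\sigma_m}(x,y)=\max(0,x-e-y)\le H_\pi(x,y)\le\min(x-e,\,m-y).$$

For $1\le r<m$, put $n=m+1-r$, so that $a=e+r-1$. Let $I_n$ be the set of cells where $H_{\sigma_m}<r\le H_\pi$. The first inequality says $x-y\le a$, and the second forces $x\ge a+1$ and $y\le n-1$. Thus $I_n$ is the part of $\Delta_n$ where $H_\pi\ge r$. It is an ideal because $H_\pi$ is nondecreasing in $x$ and nonincreasing in $y$. The indicator functions of the $I_n$ add up to $H_\pi-H_{\sigma_m}$, which proves the first assertion.

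The second follows from the formula
$$H_{\sigma_s}(x,y)=\min(k,\,x-e,\,m-y)+\max(0,\,x-e-k-y),\qquad k=m-s .$$
On $\Delta_n$ this is at least $r$ if $r\le k$, and at most $r-1$ if $r>k$. □

Next we weigh a whole layer. For equal hands, identity (1.2) below is equivalent to Mackenzie's formula for diagonal sums [M, Lemma 1.7].

**Lemma 1.3.** For $1\le n\le\min(M,N)$ and $a=M-n$,
$$\sum_{y=1}^nD(a+y,y)=U_n.\tag{1.2}$$
If $n\ge2$, then $K(\Delta_n)=U_n-V_n$.

**Proof.** With $z=w/(1+w)^2$, a classical expansion [GKP, Section 5.4] reads
$$\sum_{k\ge0}\binom{2k+c}{k}z^k=\frac{(1+w)^{c+1}}{1-w}.$$
Since $D(a+y,y)=\binom{2(y-1)+a+1}{y-1}\binom{2(n-y)+b}{n-y}$, the left side of (1.2) is the coefficient of $z^{n-1}$ in $(1+w)^{a+b+3}/(1-w)^2$. Write it as a residue and substitute $dz=(1-w)(1+w)^{-3}dw$. It becomes the coefficient of $w^{n-1}$ in $(1+w)^T/(1-w)$, which is $U_n$.

Adding the rows of the layer now gives $K(\Delta_n)=U_n-\sum_{y=1}^nD(a+y,n)$. The last sum counts the deals with more than $a$ of our cards below the opponent's card $n$. These are the deals in which the opponent owns fewer than $n$ of the lowest $M$ cards of the deck, and there are $V_n$ of them. □

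**Lemma 1.4.** Suppose $2\le n\le\min(M,N)$ and $U_n\ge V_n$. Then $\binom M{n-1}\binom N{n-1}\le\binom T{n-1}$, and $U_{n'}>V_{n'}$ for $n<n'\le\min(M,N)$.

**Proof.** Let $r_t=\binom Mt\binom Nt/\binom Tt$. Then $r_0=1$, and
$$\frac{r_{t+1}}{r_t}=\frac{(M-t)(N-t)}{(t+1)(T-t)}$$
is strictly decreasing, so the sequence is strictly log-concave. If $r_{n-1}>1$, then $r_t\ge1$ for all $t<n$, and hence $V_n>U_n$. Therefore $r_{n-1}\le1$, and then $r_t<1$ for $t\ge n$. □

## II. The Single-Peak Lemma

A *peak* of an ideal is a cell whose removal leaves an ideal. An ideal consists of the cells of the layer lying weakly below and to the left of one of its peaks, with rows numbered downward. If the peaks are listed by increasing row, their columns increase too.

The following lemma takes the place of the Shape Theorem and the Symmetry Lemma of [M]. Here and in Section III we compare two consecutive local moves through a ratio of binomial coefficients. This idea comes from Mackenzie's bead-sliding argument [M, Section III].

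**Lemma 2.1. (The Single-Peak Lemma.)** An optimal ideal has at most one peak.

**Proof.** For a cell $(x,y)$ write $x'=M-x$ and $y'=N-y$, and define
$$\psi(x,y)=\frac{(x+y)^2}{xy}-\frac{(x'+y')^2}{x'y'}=\frac{(x-y)^2}{xy}-\frac{(x'-y')^2}{x'y'}.$$
The second form shows that $\psi(x+1,y+1)\le\psi(x,y)$. Reflection changes the sign of $\psi$.

Suppose that $(x_1,y_1)$ and $(x_2,y_2)$ are consecutive peaks, with $x_1<x_2$ and $y_1<y_2$. Put
$$d=\min(a,\,x_2-y_1-2),\qquad x=x_2-1,\qquad y=x-d,\qquad j=y_2+1.$$
The cells $(x,y),\dots,(x,y_2)$ are exactly the cells of the layer in row $x$, up to column $y_2$, that are missing from the ideal. Adding them gives an ideal. So does removing the possibly empty segment $(x+1,y+1),\dots,(x+1,y_2)$. By optimality,
$$D(x,y)\le D(x,j),\qquad D(x+1,y+1)\ge D(x+1,j).$$
Dividing the second inequality by the first and cancelling factorials gives
$$\frac{(x+y)(x+y+1)\,y'}{y\,(x'+y')(x'+y'-1)}\ge\frac{x+j}{T-x-j}.$$

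A peak of an optimal ideal has nonnegative weight, so $y_2/N\ge x_2/M$ by Lemma 1.1(a). As $x+j=x_2+y_2$, the right side above is at least $x_2/(M-x_2)=(x+1)/(x'-1)$. Therefore
$$\frac{(x+y)^2}{xy}>\frac{(x+y)(x+y+1)}{(x+1)y}\ge\frac{(x'+y')(x'+y'-1)}{(x'-1)y'}>\frac{(x'+y')^2}{x'y'}.$$
Thus $\psi(y+d,y)>0$. The same argument, applied to the reflected ideal, gives $\psi(y_1+1+d,\,y_1+1)<0$. But $y_1+1\le y$, and $\psi$ is nonincreasing along a diagonal. This is a contradiction. □

**Corollary 2.2.** Every nonempty optimal ideal of $\Delta(a,b,n)$ is a triangle
$$\Delta^{u,v}=\{(x,y):\ x\ge a+u+1,\ \ y\le n-v-1,\ \ x-y\le a\},$$
where $u,v\ge0$ and $\ell=n-u-v\ge2$.

The whole layer is $\Delta^{0,0}$. Reflection exchanges $(a,u)$ with $(b,v)$.

## III. The No-Gaps Theorem for All Hands

**Theorem 3.1. (No-Gaps Theorem.)** For all $a,b\ge0$ and $n\ge2$, an optimal ideal of $\Delta(a,b,n)$ is either empty or the whole layer.

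**Sketch of Proof.** Suppose an optimal triangle misses the top row of the layer. Lemma 3.2 shows that the part of the top row up to the triangle's last column has weight at most zero. Deleting the lowest card of the deck produces a smaller game in which, by induction, a whole layer is optimal. Lemma 3.3 then forces $n$ to be large compared with $a+b$. For such $n$, Lemma 3.4 shows that the same part of the top row has positive weight. A few borderline cases are treated separately.

Fix a triangle $\Delta^{u,v}$ and put $j=n-v=u+\ell$. For $1\le y\le j$, equation (1.1) gives
$$\rho_y:=\frac{D(a+y,y)}{D(a+y,j)}=\frac{G_y}{E_y},\qquad E_y=\prod_{t=y}^{j-1}\Bigl(1+\frac{a+y}{t}\Bigr),\quad G_y=\prod_{t=y}^{j-1}\Bigl(1+\frac{n-y}{N-t}\Bigr).$$
For $y<j$, the weight of row $a+y$ of $\Delta^{0,v}$ has the sign of $\rho_y-1$. We will also use
$$\alpha(y):=\frac{E_y}{E_{y+1}}=\frac{(a+2y)(a+2y+1)}{y(a+y+j)},$$
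$$\beta(y):=\frac{G_y}{G_{y+1}}=\frac{(N+n-2y)(N+n-2y-1)}{(N+n-y-j)(N-y)}.$$

**Lemma 3.2.** Suppose $\Delta^{u,v}$ is optimal and $u\ge1$. Then:

(a) $u(\ell+2u-a)<a(a+1)$. In particular, $u\le a-1$.

(b) $\rho_1\le\rho_2\le\dots\le\rho_u\le1$.

**Proof.** Neither adding a row nor removing one increases the weight, so
$$G_u\le E_u,\qquad G_{u+1}\ge E_{u+1}.\tag{3.1}$$

(a) We have
$$\beta(y)=\Bigl(2-\frac{N+n-2j}{N+n-y-j}\Bigr)\Bigl(2-\frac{b+1}{N-y}\Bigr),$$
which is strictly decreasing for $1\le y<j$. Since $G_{u+1}=\beta(u+1)\cdots\beta(j-1)$, it follows from (3.1) that
$$\alpha(u)\ge\beta(u)>G_{u+1}^{1/(\ell-1)}\ge E_{u+1}^{1/(\ell-1)}\ge1+\frac{a+u+1}{u+\ell/2}.$$
The last step is Jensen's inequality for the convex function $t\mapsto\ln(1+(a+u+1)/t)$. With $g=a+2u$, the outer inequality reads
$$\frac{g(g+1)}{u(g+\ell)}>\frac{2g+2+\ell}{2u+\ell}.$$
It simplifies to $g(g+1)>u(3g+2+\ell)$, which is the stated inequality. If $u\ge a$, then $u(\ell+2u-a)\ge a(a+2)$, so this case is impossible.

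(b) For $1\le y<j$, the sign of $\rho_{y+1}-\rho_y$ is that of $\alpha(y)-\beta(y)$, and hence that of
$$c(y)=(a+2y)(a+2y+1)(N+n-y-j)(N-y)-y(a+y+j)(N+n-2y)(N+n-2y-1).$$
The quartic terms cancel, so $c$ is a polynomial of degree at most three.

By (a) we have $a\ge2$, so $c(0)>0$. By (3.1), $c(u)\ge0$. The cell $(a+j-1,j-1)$ has negative weight by Lemma 1.1(a). Hence $\rho_{j-1}<1=\rho_j$ and $c(j-1)>0$. Since $\rho_{u+1}\ge1>\rho_{j-1}$, the polynomial $c$ is negative somewhere between $u$ and $j-1$.

If $c$ were also negative somewhere between $0$ and $u$, it would have at least four zeros, counted with multiplicity. So $c\ge0$ on $[0,u]$, and (b) follows. □

**Lemma 3.3.** Suppose $a\ge\max(b,2)$ and the whole layer $\Delta(a,b,n)$ is an optimal ideal. Then
$$n\ge a+3\ \text{ if } b=0,\qquad n>\tfrac32(a+2)\ \text{ if }b=1,\qquad n>2(a+b)\ \text{ if }b\ge2 .$$
By reflection, the last conclusion holds whenever $a,b\ge2$ and the whole layer is optimal.

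**Proof.** Put $A=a+1$, $B=b+1$ and $S=A+B$. The top row has nonnegative weight, so with $v=0$,
$$1\le\rho_1=\prod_{t=1}^{n-1}(1-c_tw_t),\qquad c_t=Ab-(n-1-A)t,\quad w_t=\frac1{(A+t)(b+t)}.$$
All the factors are positive. If $n-1<A$, they are all less than one, so $n\ge A+1$. The sequences $c_t$ and $w_t$ are therefore both nonincreasing. If the mean of the $c_t$ were positive, Chebyshev's sum inequality would give $\sum c_tw_t>0$, and then $\rho_1\le\exp(-\sum c_tw_t)<1$. Consequently
$$n(n-A-1)\ge2Ab.\tag{3.2}$$
This implies $n\ge S$, because for $A+1\le n\le A+b$ the left side is at most $2A(b-1)$. So $\omega:=AB/n^2\le1/4$.

The whole layer also has nonnegative weight. By Lemma 1.3 and Vandermonde's identity,
$$\binom TN\le U_n+\sum_{t\ge n}\binom Mt\binom Nt.\tag{3.3}$$
We bound both terms by geometric series. Going down from $t=n-1$, successive terms of $U_n$ have ratio at most $(n-1)/(n+S)$. Going up from $t=n-1$, successive terms $\binom Mt\binom Nt$ have ratio at most $\omega$. With Lemma 1.4 this gives
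$$U_n\le\binom T{n-1}\frac{n+S}{S+1},\qquad \sum_{t\ge n}\binom Mt\binom Nt\le\binom T{n-1}\frac{\omega}{1-\omega}.$$
Hence
$$1\le\Lambda\Bigl(\frac{n+S}{S+1}+\frac\omega{1-\omega}\Bigr),\qquad \Lambda=\frac{\binom T{n-1}}{\binom TN}=\prod_{i=0}^{B-1}\frac{n+i}{n+A+i}.\tag{3.4}$$
Note that $\Lambda$ increases with $n$.

*Case 1: $b\ge2$.* Suppose $n\le2(a+b)=2S-4$. For fixed $n$ and $S$, the quantity $\Lambda$ is proportional to $(n+A-1)!\,(n+B-1)!$. Subject to $A\ge B\ge3$, it is largest when $B=3$. So the right side of (3.4) is at most
$$\frac{(2S-4)(2S-3)(2S-2)}{(3S-7)(3S-6)(3S-5)}\Bigl(\frac{3S-4}{S+1}+\frac13\Bigr)=\frac{80S^3-288S^2+340S-132}{81S^3-243S^2-9S+315}.$$
The denominator exceeds the numerator by $S^3+45S^2-349S+447$. This equals $189$ at $S=6$ and increases for $S\ge6$, contradicting (3.4).

*Case 2: $b=1$.* Since $A\ge3$, inequality (3.2) gives $n\ge A+3$. Thus $\omega\le2A/(A+3)^2\le1/6$. If $n\le\frac32(A+1)$, the right side of (3.4) is at most
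$$\frac{3(3A+5)}{5(5A+3)}\Bigl(\frac{5A+7}{2A+6}+\frac15\Bigr)=\frac{243A^2+774A+615}{250A^2+900A+450}<1,$$
again a contradiction.

*Case 3: $b=0$.* We need only exclude $n=a+2$. In that case $N=n\ge4$ and $M=2n-2$. Dividing (3.3) by $\binom TN$, and evaluating its last sum exactly, we get
$$1\le\frac{2n^2}{(2n-1)(n+1)}+\frac{\binom{2n-2}{n}}{\binom{3n-2}{n}}=1+\frac{n-1}{2n-1}\Bigl(\prod_{t=n}^{2n-2}\frac t{t+n}-\frac1{n+1}\Bigr).$$
The product is $1/6$ for $n=4$ and at most $\frac12(\frac23)^{n-2}$ for $n\ge5$. Either way it is less than $1/(n+1)$, a contradiction. □

The remaining lemma concerns the quantity
$$Q=\frac1{\rho_1}=\binom{n+a-v}{a+1}\binom{n-1+b+v}{b+v}\Big/\binom{2n+b-2}{n-1}.$$

**Lemma 3.4.** Let $a\ge3$. Then $Q<1$ in each of the following cases.

(i) $b=v=0$ and $n\ge a+3$.

(ii) $b=1$, $v=0$ and $n>\frac32(a+1)$.

(iii) $b\ge2$ and $n\ge2(a+b)-1$, where either $v=0$, or $3\le b\le a$ and $1\le v\le b/2$.

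If $b=v=0$ and $n=a+2$, then $Q=1$.

**Proof.** For $b=v=0$ we have $Q=\binom{n+a}{n-1}/\binom{2n-2}{n-1}$. This gives (i) and the last assertion.

In case (ii), $n\ge7$ and
$$Q=n\prod_{t=a+2}^n\frac t{n-1+t}.$$
The product has $f=n-a-1>n/3$ factors, and all but the last are at most $1/2$. If $f=3$, then $n$ is $7$ or $8$, and $Q$ is $245/286$ or $64/65$. If $f\ge4$, then
$$Q\le\frac{n^2\,2^{1-f}}{2n-1}<(n+1)2^{-f}\le3f\,2^{-f}<1.$$

Case (iii) takes four steps. Put $q=a+b$.

**Step 1. We may assume $n=2q-1$.** Replacing $n$ by $n+1$ multiplies $Q$ by
$$\Bigl(1+\frac{a+1}{n-v}\Bigr)\cdot\frac{n+b+v}{2n+b}\cdot\frac{n+b}{2n+b-1}\le\frac32\cdot\frac34\cdot\frac34<1 .$$
Here we used $n-v\ge2a+2$, $n\ge2b+5$ and $v\le b/2$.

**Step 2. A bound by a single ratio.** The numerator of $Q$ is one term of a Vandermonde sum with total $\binom{5q-3}{q+v+1}$. Divide each of its two neighbors in that sum by it. The product of the two quotients is
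$$\frac{a+1}{a+2}\cdot\frac{n-v-1}{n-v}\cdot\frac{b+v}{b+v+1}\cdot\frac{n-1}n\ge\frac45\cdot\frac89\cdot\frac23\cdot\frac89>\frac14,$$
so their sum exceeds one. The term is therefore less than half the total, and it suffices to prove
$$Z(q,b,v):=\binom{5q-3}{q+v+1}\Big/\binom{4q-4+b}{2q-2}<2 .$$

**Step 3. Reducing $b$ and $v$.** For fixed $q$ and $v$, the ratio $Z$ decreases with $b$. Also
$$\frac{Z(q,2v+2,v+1)}{Z(q,2v,v)}=\frac{q+v}{q+v+2}\cdot\frac{(4q-4-v)(4q-2+4v)}{(4q-3+2v)(4q-2+2v)}<1,$$
because $(4q-4-v)(4q-2+4v)\le(4q-3+\frac32v)^2$. According as $v=0$, $v=1$ or $v\ge2$, we are reduced to one of three families:
$$Z(q,2,0)\ \ (q\ge5),\qquad Z(q,3,1)\ \ (q\ge6),\qquad Z(q,4,2)\ \ (q\ge8).$$

**Step 4. Reducing $q$.** In these families, replacing $q$ by $q+1$ multiplies the numerator of $Z$ by
$$\frac{\prod_{i=-2}^2(5q+i)}{(q+v+2)\prod_{i=0}^3(4q-v-i)}\le\frac{3125/256}{\bigl(1+\frac{v+2}q\bigr)\bigl(1-\frac{v+3/2}{q}\bigr)}\le\frac{3125}{216}.$$
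For the last inequality, the denominator in the middle is a concave function of $1/q$. It equals $1$ at $1/q=0$, and it is at least $27/32$ at the smallest $q$ of each family.

With $w=4q+b\ge22$, the reciprocal of the denominator of $Z$ is multiplied by
$$\frac{2q(2q+b)(2q-1)(2q+b-1)}{w(w-1)(w-2)(w-3)}\le\frac{w(w-2)}{16(w-1)(w-3)}\le\frac{55}{798}.$$
Since $3125\cdot55=171875<172368=216\cdot798$, each family decreases with $q$. Their first members are
$$\frac{\binom{22}6}{\binom{18}8}=\frac{74613}{43758},\qquad\frac{\binom{27}8}{\binom{23}{10}}=\frac{2220075}{1144066},\qquad\frac{\binom{37}{11}}{\binom{32}{14}}=\frac{854992152}{471435600},$$
and all three are less than $2$. □

**Proof of the No-Gaps Theorem.** We use induction on the size $T=2n+a+b$ of the deck. By Corollary 2.2, a counterexample is an optimal triangle $\Delta^{u,v}$ with $(u,v)\ne(0,0)$. After reflecting if necessary, we may assume that $u\ge1$, and that $a\ge b$ if $v\ge1$.

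Lemma 3.2(a) gives $1\le u\le a-1$. If $v\ge1$, its reflection gives
$$v(\ell+2v-b)<b(b+1),\qquad v\le b-1.\tag{3.5}$$
In particular, $v=0$ when $b\le1$.

*Case 1: $a=2$.* Here $u=1$, and $2\le\ell\le5$ by Lemma 3.2(a). Either $v=0$ or $(b,v)=(2,1)$. We test the two inequalities (3.1), starting with
$$E_2=\frac15\binom{\ell+4}4,\qquad G_2=\prod_{r=1}^{\ell-1}\Bigl(1+\frac{\ell+v-1}{b+v+r}\Bigr).$$

| $\ell$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $E_2$ | 3 | 7 | 14 | 126/5 |
| $G_2$ for $(b,v)=(0,0)$ | 2 | 6 | 20 | 70 |
| $G_2$ for $(b,v)=(1,0)$ | 3/2 | 10/3 | 35/4 | 126/5 |
| $G_2$ for $(b,v)=(2,1)$ | 3/2 | 14/5 | 6 | 99/7 |

The value of $G_2$ decreases strictly with $b$. So $G_2\ge E_2$ holds only when $(b,v,\ell)$ is $(0,0,4)$, $(0,0,5)$ or $(1,0,5)$. In these cases $(G_1,E_1)$ is $(70,35)$, $(252,56)$ and $(77,56)$ respectively. Each violates $G_1\le E_1$.

*Case 2: $a\ge3$.* Every cell of our triangle has $x,y\ge2$. By Lemma 1.1(c), its weight is the sum of the weights of two triangles from games with $T-1$ cards:
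$$\Delta^{u,v}\subseteq\Delta(a-1,b,n)\qquad\text{and}\qquad\Delta^{u-1,v}\subseteq\Delta(a+1,b,n-1).$$
The sum is nonnegative, so one of the two weights is nonnegative. The corresponding layer has a nonempty optimal ideal, and by induction that ideal is the whole layer. Whichever layer it is, Lemma 3.3 yields
$$n\ge a+2\ \text{ if }b=0,\qquad n>\tfrac32(a+1)\ \text{ if }b=1,\qquad n\ge2(a+b)-1\ \text{ if }b\ge2 .$$

Suppose $v\ge1$. Then $a\ge b\ge2$ and
$$\ell\ge n-(a-1)-(b-1)\ge a+b+1.$$
If $b=2$, this gives $\ell\ge6$, whereas (3.5) gives $\ell<6$. So $b\ge3$. Moreover $\ell\ge2b+1$, so (3.5) gives $v(b+1+2v)<b(b+1)$. This forces $v\le b/2$.

We are now in one of the situations of Lemma 3.4. Since Lemma 3.2(b) says that $Q\ge1$, the only possibility is $b=v=0$ and $n=a+2$, with $\rho_1=\dots=\rho_u=1$. Then every row missing from our triangle has weight zero, so the whole layer $\Delta(a,0,a+2)$ is optimal too. This contradicts Lemma 3.3. □

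## IV. How Many Tricks to Throw

**Proof of the Main Theorem.** By Theorem 3.1 and Lemma 1.3, every ideal of $\Delta_n$ has weight at most $\max(0,U_n-V_n)$. Equality is possible only for the empty ideal or the whole layer. The Layer Lemma gives
$$F(\pi)\le F(\sigma_m)+\sum_{n=2}^m\max(0,U_n-V_n).\tag{4.1}$$

By the definition of $s$, we have $U_s\le V_s$, and $U_n>V_n$ for $s<n\le m$. By Lemma 1.4, $U_n<V_n$ for $2\le n<s$. So $\sigma_s$ attains equality in (4.1). Any strategy that attains equality has the same ideals as $\sigma_s$, except that $I_s$ may be the whole layer when $s\ge2$ and $U_s=V_s$. That exception gives the ideals of $\sigma_{s-1}$. Since the ideals determine the strategy, the optimal strategies are as stated.

It remains to count the losses. Play our $n$ highest cards in order against the opponent's $n$ lowest, and let $L_n$ be the number of tricks lost, summed over all deals. Then $L_0=0$, and with $a=M-n$,
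$$L_n=\sum_{y=1}^n\ \sum_{x\ge a+y}D(x,y).$$
By (1.2), $L_n-L_{n-1}=U_n$. Hence $\sigma_m$ loses $U_1+\dots+U_m$ tricks in all. Subtracting the gain in (4.1), and using $U_1=V_1$, leaves $\sum_{n=1}^m\min(U_n,V_n)$. □

For the rest of the paper let $m=N\le M$. For $1\le k<N$ and $n=N-k+1$, define
$$Y_k=1+\frac{U_n-V_n}{\binom TN}=\sum_{r=k}^N\frac{\binom T{N-r}}{\binom TN}+\sum_{t=N-k+1}^N\frac{\binom Mt\binom Nt}{\binom TN}.\tag{4.2}$$
Every optimal strategy throws at least $k$ tricks if $Y_k>1$, and fewer than $k$ if $Y_k<1$. If $Y_k=1$, both $k$ and $k-1$ are optimal. Taking $M=N$ gives the formula for $k^*(N)$ in the Introduction.

**Theorem 4.1.** Let $m=N\le M$, and let $k^*$ be the number of tricks thrown by an optimal strategy.

(a) If $N\ge4$ and $M\ge2N-2$, then $k^*=0$.

(b) Suppose $N\to\infty$ and $N/M\to\theta\in(0,1)$, and $\kappa=\ln(1-\theta)/\ln\theta$ is not an integer. Then eventually $k^*=\lfloor\kappa\rfloor$.

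(c) If $M=N\to\infty$, then $(k^*)^2=\frac N2(\ln N-\ln\ln N-\ln2+o(1))$.

**Proof.** (a) The layer $\Delta_N$ has $b=0$ and $a\ge\max(2,N-2)$. By Lemma 3.3 the whole layer is not optimal. So $U_N<V_N$ by Theorem 3.1, and $s=N$.

For (b) and (c), observe that the second sum in (4.2) is the probability that the opponent owns fewer than $k$ of the highest $N$ cards. The number he owns is hypergeometric, with mean $N^2/T$ and variance at most the mean. By Chebyshev's inequality, the sum tends to zero when $M=O(N)$ and $k=o(N)$. The terms of the first sum are
$$\frac{\binom T{N-r}}{\binom TN}=\prod_{i=0}^{r-1}\frac{N-i}{M+1+i}.\tag{4.3}$$

(b) The product (4.3) is at most $(N/M)^r$ and tends to $\theta^r$. By dominated convergence, $Y_k\to\theta^k/(1-\theta)$ for each fixed $k$. This limit is greater than one for $k<\kappa$ and less than one for $k>\kappa$.

(c) For $r\le N^{3/5}$, the product (4.3) equals $\exp(-r^2/N+O(r^3/N^2))$, which is $(1+o(1))e^{-r^2/N}$ uniformly. It decreases with $r$, so the remaining terms add up to $o(1)$. Fix a real number $c$ and choose integers $k$ with
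$$k^2=\frac N2\bigl(\ln N-\ln\ln N-\ln2+c+o(1)\bigr).$$
Comparison with the Gaussian tail integral gives
$$Y_k=(1+o(1))\frac N{2k}e^{-k^2/N}+o(1)\longrightarrow e^{-c/2}.$$
So eventually $k^*\ge k$ if $c<0$, and $k^*<k$ if $c>0$. Letting $c$ approach zero from both sides proves (c). □
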